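# Expressiveness of Communication in Simple Answer Set Programs with Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In communicating answer set programming, several programs solve a problem by asking each other questions. Bauters et al. showed that, for propositional programs, communication between simple programs can simulate negation-as-failure. We determine how far this result extends to the usual setting of answer set programming, in which one program with variables must serve all instances. We consider brave Boolean queries over finite databases, and simple programs without function symbols or built-in predicates. First, we prove that communicating simple programs define exactly the NP queries that lift along a pebble-game form of retraction. Second, we give a matching characterisation for multi-focused answer sets. One focus strictly increases the expressiveness of simple programs, and further foci add nothing. With or without focusing, a constraint satisfaction problem with a finite template is definable if and only if it has bounded width. Thus these programs define NP-complete queries but cannot define 3-colourability. They cannot define Hamiltonicity even when the non-edges are supplied. No complexity assumption is used. Finally, two simple programs define every NP query once inequality is available.

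## 1 Introduction

Answer set programming (ASP) is a declarative approach to combinatorial problems (Gelfond and Lifschitz 1991). A problem is normally described once, by a program with variables, and each instance is supplied as a set of facts. The expressiveness of an ASP language is therefore measured by the problems that a single program can define. By this measure, normal programs under brave reasoning define exactly the problems in NP (Schlipf 1995).

Bauters, Schockaert, Janssen, Vermeir and De Cock (2011) studied networks of programs that ask each other questions. They concentrated on *simple* programs, which have classical negation but neither disjunction nor negation-as-failure. Two such programs can support each other's beliefs and thereby make a guess. Bauters et al. used this to simulate any propositional normal program by a network of simple programs. They also introduced *multi-focused* answer sets, in which selected programs minimise their beliefs one after another.

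Graph colouring illustrates the difficulty in extending this simulation to programs with variables. Two simple programs can guess three sets of vertices, and classical negation lets them reject an edge inside one of the sets. But they may also leave vertices uncoloured. The propositional simulation handles this with a rule that derives an atom *total* from a body with one literal for each guess. That rule is written after the graph is known. Can a different program, perhaps with more agents or with focusing, do the job for all graphs?

We show that none can, and we identify exactly what can be done. Our contributions are as follows.

- Communicating simple programs define precisely the NP queries that lift along *$k$-retracts* for some $k$ (Proposition 1). A $k$-retract is given by two pebble-game strategies, one of which undoes the other.
- With focusing, the same holds for the retracts that reflect finitely many Datalog relations (Proposition 3). One focus suffices. It makes every monotone NP query definable, including a clique query that is not definable without it.
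- When the complements of the input relations are supplied, both characterisations become explicit conditions on duplicating elements (Proposition 4).
- The definable constraint satisfaction problems with a finite template are those of bounded width (Proposition 5). Without focusing, 3-colourability on graphs with at most $N$ vertices cannot be expressed by programs of width $o(N)$ (Proposition 6).

These results concern programs without built-in inequality. That restriction marks the exact boundary: communication can replace all negation-as-failure except the one occurrence needed to define $\neq$ (Proposition 2). The proofs are in the appendix.

## 2 Background

We first recall the propositional definitions of Bauters et al. (2011). A *situated literal* $Q{:}l$ consists of a program name $Q$ and a literal $l$, which is an atom or its classical negation. A *communicating simple program* $\mathcal P$ is a finite set of component programs. A component $Q$ consists of rules $Q{:}l\leftarrow\alpha$, where $\alpha$ is a set of situated literals. Inside $Q$ we omit the prefix $Q$ and call such literals *local*. A constraint $\leftarrow\alpha$ abbreviates the rules $c\leftarrow\alpha$ and $\neg c\leftarrow\alpha$, with $c$ fresh.

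Let $X$ be a set of situated literals, and let $X_Q$ be its projection on $Q$. The *reduct* $Q^X$ is obtained by deleting each rule with a non-local body literal outside $X$, and then deleting the remaining non-local literals. Its least fixpoint is written $(Q^X)^\star$. A consistent set $M$ is an *answer set* if $M_Q=(Q^M)^\star$ for every $Q$.

Every answer set is $()$-focused. An answer set is *$(Q_1,\dots,Q_n)$-focused* if it is $(Q_1,\dots,Q_{n-1})$-focused and its projection on $Q_n$ is inclusion-minimal among the projections of such answer sets.

A set is *closed* if it contains the head of every rule whose body it contains. Let $\mathrm{cl}(X)$ be the least closed superset of $X$, and put $L=\mathrm{cl}(\emptyset)$. Call $X$ *self-supporting* if $X_Q\subseteq(Q^X)^\star$ for all $Q$. The following lemma adapts the least-fixpoint argument of Bauters et al. (2011, Propositions 1 and 5).

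**Lemma 1.** *Let $\mathcal P$ be a propositional communicating simple program.*

*(a) If $X$ is self-supporting and $\mathrm{cl}(X)$ is consistent, then $\mathrm{cl}(X)$ is an answer set.*

*(b) An answer set $M$ is $(Q_1,\dots,Q_n)$-focused if and only if $M_{Q_i}=L_{Q_i}$ for all $i\le n$.*

In particular, brave reasoning with simple components is in NP for any number of foci.

Next, fix a finite signature $\sigma$ of input predicates of positive arity. A *database* $A$ is a finite non-empty $\sigma$-structure; we also write $A$ for its domain. A *query* is an isomorphism-closed class of databases. We write $A\to B$ if there is a homomorphism from $A$ to $B$, $A\times B$ for the direct product, and $A\sqcup B$ for the disjoint union. The tuple $\bar a[i/b]$ is $\bar a$ with its $i$th entry replaced by $b$.

A *Datalog relation* $D$ assigns to each database $A$ the value $D^A$ of a fixed predicate in the least model of a fixed negation-free Datalog program. Equality is an example. Datalog relations are computable in polynomial time and are preserved by homomorphisms.

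Throughout, $k\ge2$ is an integer larger than every arity in $\sigma$. A *$k$-strategy* from $A$ to $B$ is a non-empty family of partial homomorphisms from $A$ to $B$, with domains of size at most $k$, such that:

- the family is closed under restriction;
- a member defined on fewer than $k$ elements can be extended, within the family, to any further element of $A$.

These are the winning strategies in the existential $k$-pebble game (Kolaitis and Vardi 1995). We write $A\to_kB$ if one exists. Restricting and then extending gives the following property.

> **(E)** If a member $f$ is defined on $\bar a$, and $V$ is a set of at most $k$ elements that includes the entries of $\bar a$, then some member $f'$ has domain $V$ and satisfies $f'(\bar a)=f(\bar a)$.

## 3 Communicating Programs with Variables

From now on, a *program* is a communicating simple program whose rules may contain variables. It contains no constants, function symbols or built-in predicates. Constants that do not name database elements, such as colours, can be absorbed into predicate names. Input atoms may occur in the rule bodies of every component.

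**Definition 1.** The *grounding* $\mathcal P[A]$ is obtained by instantiating the variables over $A$, keeping the instances whose input atoms hold in $A$, and deleting those atoms.

A program comes with a nullary situated atom *goal* and a possibly empty sequence of focused components. It *accepts* $A$ if some answer set of $\mathcal P[A]$ that is focused on this sequence contains *goal*. It *defines* the class of databases it accepts. Its *width* is the least $k$, subject to the convention above, that bounds the arity of every predicate and the number of variables in every rule.

We say that $Q$ *guesses* a predicate $u$ if the only rules for $u$ are

$$Q{:}u(\bar x)\leftarrow G{:}u(\bar x),\qquad G{:}u(\bar x)\leftarrow Q{:}u(\bar x).$$

These rules allow $u$ to take any value.

**Example 1.** Let $Q$ guess unary predicates $u_1,u_2$. Give it the following further rules, for $i=1,2$:

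$$
\begin{aligned}
r_i(x)&\leftarrow s_i(x),u_i(x) & &\leftarrow u_1(x),u_2(x)\\
r_i(y)&\leftarrow r_i(x),\mathit{edge}(x,y),u_i(y)\qquad & \mathit{goal}&\leftarrow r_1(x),t_1(x),r_2(y),t_2(y).
\end{aligned}
$$

The program accepts a directed graph exactly when it has vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. This problem is NP-complete (Fortune et al. 1980). The limits established below are therefore not limits on computational complexity.

## 4 The Limits of Simulating Negation-as-Failure

The guess in Example 1 does not have to cover the whole database. It also does not have to choose a single vertex at each step of a path. The next example shows why both facts matter.

**Example 2.** Suppose a program without focusing accepts a graph $A$. Let $B$ contain $A$ as a subgraph, and suppose that some homomorphism $\rho:B\to A$ fixes $A$. The accepting guess can be repeated inside $B$, where it still derives *goal*. Any contradiction in $B$ would be carried by $\rho$ to a contradiction in $A$. Hence $B$ is accepted.

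A rule inspects only a bounded number of elements at a time. Both the inclusion and $\rho$ can therefore be weakened to strategies.

**Definition 2.** A database $A$ is a *$k$-retract* of $B$ if there are a $k$-strategy $\mathcal S$ from $A$ to $B$ and a $k$-strategy $\mathcal F$ from $B$ to $A$ such that

$$f(g(a))=a$$

whenever $g\in\mathcal S$, $f\in\mathcal F$ and the left-hand side is defined. A query $\mathcal K$ *lifts along $k$-retracts* if $B\in\mathcal K$ whenever some $A\in\mathcal K$ is a $k$-retract of $B$.

The displayed condition is equivalent to the existence of a surjection $\pi$ from a subset $U\subseteq B$ onto $A$ such that

$$\pi(g(a))=a\quad(g\in\mathcal S,\ a\in\operatorname{dom}g),\qquad f(b)=\pi(b)\quad(f\in\mathcal F,\ b\in U\cap\operatorname{dom}f).\tag{1}$$

Indeed, (1) implies the condition. Conversely, let $U$ consist of all values $g(a)$ and put $\pi(g(a))=a$. This is well defined because some $f\in\mathcal F$ is defined on $g(a)$. Each element of $A$ is thus represented by a set of elements of $B$, and $B$ need not contain a copy of $A$.

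Such retracts are the only obstruction to definability.

**Proposition 1.** *A query is definable without focusing if and only if it is in NP and lifts along $k$-retracts for some $k$. Two components suffice.*

**Corollary 1.** *A query preserved under homomorphisms is definable without focusing if and only if it is in NP and is preserved under $\to_k$ for some $k$.*

The obstruction disappears when distinct elements can be recognised as distinct. Let $A^{\neq}$ be $A$ together with its inequality relation.

**Proposition 2.** *For every query $\mathcal K$ in NP there is a program with two components and no focus that accepts $A^{\neq}$ if and only if $A\in\mathcal K$.*

Inequality is defined by the rules $\mathit{eq}(x,x)\leftarrow$ and $\mathit{neq}(x,y)\leftarrow\mathit{not}\ \mathit{eq}(x,y)$. With communication, one occurrence of negation-as-failure therefore suffices for every query of a normal program. Propositions 4 and 5 show that this occurrence cannot be removed.

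## 5 Multi-Focused Answer Sets

By Lemma 1, focusing on simple components never leads outside NP. It nevertheless adds expressiveness.

**Example 3.** Let $Q$ guess a unary predicate $u$, and let $Z$ consist of

$$d(x,x)\leftarrow,\qquad d(x,y)\leftarrow Q{:}u(x),Q{:}u(y).$$

In the least answer set, $d$ is equality. The $(Z)$-focused answer sets are thus those in which $u$ has at most one element.

In general, a focus can require that a relation derived from a guess stays inside a Datalog relation of the input. This suggests the following refinement.

**Definition 3.** Let $\Delta$ be a finite set of Datalog relations of arity at most $k$. A database $A$ is a *$(k,\Delta)$-retract* of $B$ if the strategies in Definition 2 can be chosen so that $\mathcal F$ *reflects* $\Delta$. This means that, for every $D\in\Delta$ and every tuple $\bar b$,

$$\bigl(f(\bar b)\in D^A\text{ for all }f\in\mathcal F\text{ defined on }\bar b\bigr)\ \Longrightarrow\ \bar b\in D^B.$$

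Lifting along $(k,\Delta)$-retracts is defined as before. The case $\Delta=\emptyset$ is Definition 2.

Regard each situated predicate $p$ and its classical negation as separate predicates. Let $L(A)$ be $\mathrm{cl}(\emptyset)$ in $\mathcal P[A]$. Then $D_p^A=\{\bar a\mid p(\bar a)\in L(A)\}$ defines a Datalog relation. Let $\Delta_{\mathcal P}$ consist of the relations $D_p$ with $p$ situated in a focused component. Without focusing, $\Delta_{\mathcal P}$ is empty.

**Lemma 2.** *Let $\mathcal P$ have width at most $k$. If $\mathcal P$ accepts $A$, and $A$ is a $(k,\Delta_{\mathcal P})$-retract of $B$, then $\mathcal P$ accepts $B$.*

**Lemma 3.** *Let $\mathcal K$ be in NP, and let $k,\Delta$ be as in Definition 3. Some program with three components and one focus defines*

$$\{B\mid\text{some }A\in\mathcal K\text{ is a }(k,\Delta)\text{-retract of }B\}.$$

*If $\Delta=\emptyset$, two components and no focus suffice.*

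The program of Lemma 3 guesses a sequence of disjoint sets, which become the elements of $A$. It then checks the three conditions on a retract by three different mechanisms. Mutual support between two components certifies $\mathcal S$. The absence of a contradiction certifies $\mathcal F$. The focus certifies reflection.

**Proposition 3.** *For a query $\mathcal K$, the following are equivalent:*

1. *$\mathcal K$ is definable with some sequence of foci;*
2. *$\mathcal K$ is definable with three components and one focus;*
3. *$\mathcal K$ is in NP and lifts along $(k,\Delta)$-retracts for some $k$ and $\Delta$.*

Call a query *monotone* if it is preserved under injective homomorphisms, that is, under adding elements and facts. An example is the clique problem with the required size given by a path. Its input predicates are *edge*, *next*, *source* and *target*. A database belongs to CLIQUE if, for some $m$, it has a *next*-walk on $m$ vertices from *source* to *target* and $m$ distinct, pairwise *edge*-adjacent elements.

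**Corollary 2.** *Every monotone query in NP is definable with one focus. CLIQUE is not definable without focusing.*

One might hope to recover all of NP by supplying the negative input facts as well. Let $A^c$ be $A$ together with the complement $A^r\setminus R^A$ of each $r$-ary input relation $R$. Call $\mathcal K$ *definable from complete information* if some program accepts $A^c$ exactly when $A\in\mathcal K$.

Elements $a,a'$ are *twins* if $\bar a[i/a]\in R^A\Leftrightarrow\bar a[i/a']\in R^A$ for all $R$, $\bar a$ and $i$. This is an equivalence relation. To *duplicate* $a$ is to add a new element that behaves like $a$ in every tuple. Call $\mathcal K$ *$t$-duplicable* if it is preserved under duplicating any element whose twin class has at least $t$ members.

**Proposition 4.** *A query is definable from complete information without focusing if and only if it is in NP and $1$-duplicable. It is definable from complete information with focusing if and only if it is in NP and $t$-duplicable for some $t$.*

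For $t\ge2$, the complete bipartite graph $K_{t,t}$ has a Hamiltonian cycle and a perfect matching, whereas $K_{t,t+1}$ has neither. This gives the next result.

**Corollary 3.** *Neither Hamiltonicity nor the existence of a perfect matching is definable, even from complete information and with any number of foci.*

Table 1 summarises the characterisations.

**Table 1.** The queries defined by communicating simple programs.

| input | no focus | one or more foci |
|---|---|---|
| $A$ | in NP and lifting along $k$-retracts, for some $k$ | in NP and lifting along $(k,\Delta)$-retracts, for some $k,\Delta$ |
| $A^c$ | in NP and $1$-duplicable | in NP and $t$-duplicable, for some $t$ |
| $A^{\neq}$ | all of NP | all of NP |

## 6 Case Study: Graph Colouring

For a database $T$, let $\mathrm{CSP}(T)=\{H\mid H\to T\}$. Thus 3-colourability is $\mathrm{CSP}(K_3)$. The template $T$ has *bounded width* if, for some $k$, $H\to_kT$ always implies $H\to T$. These templates were characterised by Barto and Kozik (2014).

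The product $H\times T$ always maps to $T$. The next lemma shows that, if $H\to_kT$, a program cannot reject a copy of $H$ placed beside enough copies of this product.

**Lemma 4.** *Suppose $H\to_kT$, and let the relations in $\Delta$ have arity at most $r\le k$. The disjoint union $A$ of $r+1$ copies of $H\times T$ is a $(k,\Delta)$-retract of $A\sqcup H$.*

**Proposition 5.** *For a finite template $T$, the following are equivalent:*

1. *$\mathrm{CSP}(T)$ is definable without focusing;*
2. *$\mathrm{CSP}(T)$ is definable with some sequence of foci;*
3. *$T$ has bounded width.*

Neither $K_3$ nor the template of three-variable linear equations over $\mathbb Z_2$ has bounded width (Feder and Vardi 1998). Hence neither problem is definable, although the second is in P.

We can also quantify how the program must grow with the graph. We use the following result of Atserias and Dalmau (2022, Corollary 1): there is no function $k(n)=o(n)$ such that every $n$-element $H$ with $H\to_{k(n)}K_3$ is 3-colourable.

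**Proposition 6.** *For each $N$, let $\mathcal P_N$ have width $w(N)$ and define 3-colourability on databases with at most $N$ elements. Then $w(N)$ is not $o(\sqrt N)$. If the programs do not use focusing, then $w(N)$ is not $o(N)$.*

The second bound is tight. Width $O(N)$ is achieved by the fact *goal* together with one constraint for each non-3-colourable database on at most $N$ elements.

## 7 Related Work

The closest work is Bauters et al. (2011), whose semantics is related to the equilibria of Brewka and Eiter (2007). Their Propositions 2 and 3 give the propositional simulation. Our results are consistent with it, since it may produce a different program for each instance. We are not aware of an earlier characterisation of the queries defined by communicating simple programs.

Capture results are known for normal programs (Schlipf 1995), disjunctive Datalog (Eiter et al. 1997), circumscribed Datalog (Cadoli and Palopoli 1998) and the general stable model semantics (Zhang and Zhang 2017). The classes in Propositions 1 and 3 differ from the usual complexity classes: they contain NP-complete queries and omit some polynomial-time ones.

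Existential pebble games are the standard tool for lower bounds on Datalog (Kolaitis and Vardi 1995; Feder and Vardi 1998). Bodirsky, Knäuer and Rudolph (2021) use them to characterise Datalog within guarded second-order logic. Lower bounds for Datalog do not carry over to our programs, which can guess. For instance, Datalog misses some homomorphism-closed queries in P (Dawar and Kreutzer 2008), whereas one focus defines all of them. Languages for homomorphism-closed queries are studied by Bodirsky, Feller, Knäuer and Rudolph (2021) and Bourgaux et al. (2021).

Several ingredients of our proofs are borrowed. Guessing an order appears in Eiter et al. (1997) and, in a negation-free language, in Bourgaux et al. (2021). Replacing a universal quantifier by iteration along a successor relation is standard (see Papadimitriou 1985). Step 4 in the proof of Lemma 3 is the canonical Datalog program of Feder and Vardi, with a guessed template. Strategies are treated as morphisms by Abramsky et al. (2017). What we add is the two-strategy retract, its refinement by reflection, and the proof that they describe communication and focusing exactly.

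## 8 Conclusions

We have characterised the brave Boolean queries of function-free communicating simple programs. Without inequality, communication cannot uniformly simulate negation-as-failure, regardless of the number of components or foci. One focus adds expressiveness and a second adds none. With inequality, two components capture NP. The propositional simulation of Bauters et al. can thus be extended to programs with variables up to a single occurrence of negation-as-failure, and no further.

## Appendix A. Result proofs

### Proof of Lemma 1

(a) Let $M=\mathrm{cl}(X)$, and define $N$ by $N_Q=(Q^M)^\star$. Since $M$ is closed, $N\subseteq M$. Since $X\subseteq M$, we have $Q^X\subseteq Q^M$, so $X\subseteq N$. If a rule of $Q$ has its body in $N$, then its reduct belongs to $Q^M$ and its head belongs to $N$. Thus $N$ is closed, and $N=M$.

(b) Every answer set is closed and hence contains $L$. If an answer set exists, then $L$ is consistent and is an answer set by (a). It survives every focus, because it is contained in all answer sets. At step $i$, a remaining answer set $M$ therefore survives exactly when $M_{Q_i}=L_{Q_i}$. ∎

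### Proof of Lemma 2

Let $M$ be a focused answer set of $\mathcal P[A]$ that contains *goal*, and let $\mathcal S,\mathcal F$ witness the retract. Put

$$
\begin{aligned}
X&=\{p(g(\bar a))\mid p(\bar a)\in M,\ g\in\mathcal S\text{ defined on }\bar a\},\\
N&=\{p(\bar b)\mid p(f(\bar b))\in M\text{ for all }f\in\mathcal F\text{ defined on }\bar b\}.
\end{aligned}
$$

Then *goal* belongs to $X$, and $X\subseteq N$ because $f(g(\bar a))=\bar a$.

*$N$ is consistent.* Some $f\in\mathcal F$ is defined on any given tuple of length at most $k$. It would send a complementary pair in $N$ to a complementary pair in $M$.

*$N$ is closed in $\mathcal P[B]$.* Take a rule instance, given by an assignment $\theta$, with body in $N$ and head $p(\bar b)$. Let $f\in\mathcal F$ be defined on $\bar b$. By (E), some $f'\in\mathcal F$ is defined on the image of $\theta$ and agrees with $f$ on $\bar b$. As $f'$ preserves input atoms, $f'\circ\theta$ gives a rule of $\mathcal P[A]$. Its body lies in $M$, so its head $p(f(\bar b))$ does too. Hence $p(\bar b)\in N$.

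*$X$ is self-supporting.* Fix a component $Q$. By induction on the derivation of $p(\bar a)$ from $Q[A]^M$, we show that $p(g(\bar a))$ is derivable from $Q[B]^X$ for every $g\in\mathcal S$ defined on $\bar a$.

Let $\theta$ give the last rule of the derivation. By (E), choose $g'\in\mathcal S$ that is defined on the image of $\theta$ and agrees with $g$ on $\bar a$. Then $g'\circ\theta$ gives a rule of $Q[B]$ with head $p(g(\bar a))$. Its non-local body literals are images of members of $M$, so they lie in $X$. Its local body literals are derivable by the induction hypothesis. Hence its head is derivable.

It follows that $M'=\mathrm{cl}(X)$ is contained in $N$ and, by Lemma 1(a), is an answer set that contains *goal*.

Finally, let $p(\bar b)\in M'$ be situated in a focused component. For every $f\in\mathcal F$ defined on $\bar b$ we have $p(f(\bar b))\in M$, so $f(\bar b)\in D_p^A$ by Lemma 1(b). Reflection gives $p(\bar b)\in L(B)$. Since also $L(B)\subseteq M'$, Lemma 1(b) shows that $M'$ is focused. ∎

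### Strategies as sets of positions

A *position* for $(H,T)$ is a pair $(\bar h,\bar t)\in H^k\times T^k$ such that $h_i\mapsto t_i$ is a well-defined partial homomorphism. A set $W$ of positions is *winning* if, for all $(\bar h,\bar t)\in W$, $i\le k$ and $h\in H$, there is a $t\in T$ with $(\bar h[i/h],\bar t[i/t])\in W$.

**Lemma 5.** *The restrictions of the maps of a non-empty winning set form a $k$-strategy. Conversely, the positions whose maps belong to a given $k$-strategy form a non-empty winning set, and every member of the strategy is a restriction of one of these maps.*

*Proof.* Consider a restriction of the map of $(\bar h,\bar t)$ to fewer than $k$ elements. Choose one index for each of these elements. Some index $i$ is unused, and replacing coordinate $i$ gives the required extension.

For the converse, restrict the map of a position to $\{h_j\mid j\ne i\}$ and extend it to $h$. Every non-empty member of the strategy is the map of a position, obtained by repeating entries. Such members exist because $H\ne\emptyset$. ∎

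### Proof of Lemma 3

The components are $Q$, $G$ and $Z$, and the focus is on $Z$. Rules belong to $Q$ unless stated otherwise. Let $B$ be the input. We describe the program in five steps, recording at each step what holds in an answer set that contains *goal*.

**Step 1: levels.** Guess the unary predicates *start* and *stop* and the binary predicate *step*. Add the following rules, in which $\sim$ and $\prec$ are ordinary binary predicates:

$$
\begin{aligned}
x\sim y&\leftarrow\mathit{start}(x),\mathit{start}(y)\\
x'\sim y'&\leftarrow x\sim y,\ \mathit{step}(x,x'),\ \mathit{step}(y,y')\\
\mathit{succ}(x,y)&\leftarrow x\sim x',\ \mathit{step}(x',y)\\
x\prec y&\leftarrow\mathit{succ}(x,y)\\
x\prec z&\leftarrow x\prec y,\ \mathit{succ}(y,z)\\
\mathit{diff}(x,y)&\leftarrow x\prec y\\
\mathit{diff}(x,y)&\leftarrow y\prec x\\
\mathit{last}(x)&\leftarrow\mathit{stop}(y),\ x\sim y\\
&\leftarrow x\prec x\\
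&\leftarrow\mathit{last}(x),\ \mathit{succ}(x,y).
\end{aligned}
$$

Let $B_1=\mathit{start}$, and let $B_{i+1}$ be the set of *step*-successors of elements of $B_i$. Then $\sim$ equals $\bigcup_iB_i\times B_i$, and *succ* equals $\bigcup_iB_i\times B_{i+1}$.

If $x\in B_i\cap B_j$ with $i<j$, then $B_i,\dots,B_j$ are non-empty and $x\prec x$. So in an answer set the non-empty sets $B_1,\dots,B_m$ are disjoint. We call them *levels*. Let $U$ be their union, and put $\pi(x)=i$ for $x\in B_i$.

The atom $\mathit{diff}(x,y)$ holds exactly when $x,y\in U$ and $\pi(x)\ne\pi(y)$. The relation *last* is either empty or equal to $B_m$. The rule for *goal* will require it to be non-empty, which we assume from now on.

We may now use rule bodies built from atoms and equalities by $\wedge$, $\vee$, $\exists$ and a quantifier $\mathsf A$. The formula $\mathsf Az\,\psi(\bar x,z)$ means that *every level contains some $z$ with $\psi(\bar x,z)$*. Each subformula receives a fresh local predicate. Equality and the first three operations are expressed by simple rules in the usual way. If $p$ stands for $\psi$, the predicate $q$ for $\mathsf Az\,\psi$ is given by

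$$
\begin{aligned}
p'(\bar x,z)&\leftarrow\mathit{start}(z),\ p(\bar x,z)\\
p'(\bar x,z')&\leftarrow p'(\bar x,z),\ \mathit{succ}(z,z'),\ p(\bar x,z')\\
q(\bar x)&\leftarrow p'(\bar x,z),\ \mathit{last}(z).
\end{aligned}
$$

This is correct because *succ* relates all pairs from consecutive levels. All these operations are monotone, so a locally recursive rule with such a body defines its least fixpoint.

**Step 2: a member of $\mathcal K$.** The class of structures $(A,(D^A)_{D\in\Delta})$ with $A\in\mathcal K$ is in NP. By the theorem of Fagin (1974), it is the class of reducts of the finite models of a first-order sentence $\varphi$ over some relational signature $\tau\supseteq\sigma\cup\Delta$. Take $\varphi$ in negation normal form.

For each $R\in\tau$, of arity $r$, guess $R_0^+$ and $R_0^-$ and add

$$R^\pm(\bar x)\leftarrow R_0^\pm(\bar y),\ x_1\sim y_1,\dots,x_r\sim y_r,\qquad\qquad\leftarrow R^+(\bar x),R^-(\bar x).$$

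Then $R^+$ and $R^-$ are disjoint, and each is a union of products of levels. Let *tot* be the conjunction, over $R\in\tau$, of

$$\mathsf Ax_1\cdots\mathsf Ax_r\,\bigl(R^+(\bar x)\vee R^-(\bar x)\bigr).$$

If *tot* holds, there is a $\tau$-structure $C$ on $\{1,\dots,m\}$ such that $R^+$ and $R^-$ are the preimages under $\pi$ of $R^C$ and of its complement.

Obtain $\varphi^*$ from $\varphi$ by replacing $R$, $\neg R$, $=$, $\ne$ and $\forall$ by $R^+$, $R^-$, $\sim$, *diff* and $\mathsf A$ respectively, and by guarding each $\exists z$ with $z\sim z$. By induction on subformulas $\psi$, a tuple $\bar b$ over $U$ satisfies $\psi^*$ if and only if $C\models\psi(\pi(\bar b))$.

The rule for *goal* will require *tot* and $\varphi^*$. The $\sigma$-reduct $A$ of $C$ then belongs to $\mathcal K$, and $D^C=D^A$ for all $D\in\Delta$.

**Step 3: the strategy from $A$ to $B$.** For $\bar y=(y_1,\dots,y_k)$, let $\mathit{hom}(\bar y)$ be

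$$\bigwedge_iy_i\sim y_i\ \wedge\ \bigwedge_{i,j}\bigl(\mathit{diff}(y_i,y_j)\vee y_i=y_j\bigr)\ \wedge\ \bigwedge_{R\in\sigma,\,I}\bigl(R^-(\bar y_I)\vee R(\bar y_I)\bigr).$$

Here $I$ ranges over all tuples of indices whose length is the arity of $R$, and $\bar y_I$ is the corresponding tuple of variables. The formula says that $(\pi(\bar y),\bar y)$ is a position for $(A,B)$. Add

$$
\begin{aligned}
G{:}\mathit{sec}(\bar y)&\leftarrow Q{:}\mathit{sec}(\bar y)\\
Q{:}\mathit{sec}(\bar y)&\leftarrow G{:}\mathit{sec}(\bar y)\wedge\mathit{hom}(\bar y)\wedge\bigwedge_{i\le k}\mathsf Az\ G{:}\mathit{sec}(\bar y[i/z]).
\end{aligned}
$$

In an answer set the two copies of *sec* coincide. A relation is reproduced by these rules exactly when the pairs $(\pi(\bar y),\bar y)$ of its tuples form a winning set.

By Lemma 5, a non-empty *sec* yields a $k$-strategy $\mathcal S$ from $A$ to $B$ with $\pi(g(a))=a$ for all $g\in\mathcal S$. Conversely, every such strategy yields a non-empty relation that the rules reproduce.

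**Step 4: the strategy from $B$ to $A$.** For $k$-tuples $\bar x,\bar y$, let $\mathit{bad}(\bar x,\bar y)$ be

$$\bigvee_{i,j}\bigl(x_i=x_j\wedge\mathit{diff}(y_i,y_j)\bigr)\ \vee\ \bigvee_{R\in\sigma,\,I}\bigl(R(\bar x_I)\wedge R^-(\bar y_I)\bigr)\ \vee\ \bigvee_i\mathit{diff}(x_i,y_i).$$

For $\bar y\in U^k$, this formula fails exactly when $(\bar x,\pi(\bar y))$ is a position for $(B,A)$ whose map agrees with $\pi$ on $U$. Add

$$
\begin{aligned}
\mathit{lose}(\bar x,\bar y)&\leftarrow\bigwedge_iy_i\sim y_i\wedge\Bigl(\mathit{bad}(\bar x,\bar y)\vee\bigvee_i\exists x\,\mathsf Ay\ \mathit{lose}(\bar x[i/x],\bar y[i/y])\Bigr)\\
&\leftarrow\mathsf Ay_1\cdots\mathsf Ay_k\ \mathit{lose}(\bar x,\bar y).
\end{aligned}
$$

By induction on the stages of the fixpoint, *lose* depends on $\bar y\in U^k$ only through $\pi(\bar y)$. Let $W$ consist of the pairs $(\bar x,\pi(\bar y))$ for which *lose* fails. Complementing the least fixpoint shows that $W$ is the largest winning set of positions that agree with $\pi$.

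The constraint is satisfied exactly when every $\bar x\in B^k$ occurs in $W$. This is equivalent to $W\ne\emptyset$, since coordinates can be replaced one at a time. By Lemma 5, the constraint is therefore satisfied if and only if some $k$-strategy from $B$ to $A$ agrees with $\pi$. In that case the restrictions of the maps of $W$ form the largest such strategy, which we call $\mathcal F^*$. Moreover, every position whose map lies in $\mathcal F^*$ belongs to $W$.

**Step 5: reflection.** For each $D\in\Delta$, of arity $r$, add

$$\mathit{forced}_D(x_1,\dots,x_r)\leftarrow\exists x_{r+1}\cdots\exists x_k\,\mathsf Ay_1\cdots\mathsf Ay_k\,\bigl(D^+(y_1,\dots,y_r)\vee\mathit{lose}(\bar x,\bar y)\bigr).$$

We claim that $\mathit{forced}_D(\bar b)$ holds if and only if $f(\bar b)\in D^A$ for every $f\in\mathcal F^*$ defined on $\bar b$. If the latter holds, any choice of $x_{r+1},\dots,x_k$ satisfies the body. Conversely, let $\bar x$ extend $\bar b$ and witness the body, and let $f\in\mathcal F^*$ be defined on $\bar b$. By (E), some $f'\in\mathcal F^*$ is defined on $\bar x$ and agrees with $f$ on $\bar b$. Then $(\bar x,f'(\bar x))\in W$, so the body gives $f(\bar b)\in D^A$.

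The component $Z$ contains the Datalog rules that define each $D$, together with

$$D'(\bar x)\leftarrow D(\bar x),\qquad D'(\bar x)\leftarrow Q{:}\mathit{forced}_D(\bar x).$$

In $L(B)$ all guessed predicates are empty. Hence so are *last* and $\mathit{forced}_D$, and $D'$ has the value $D^B$. By Lemma 1(b), an answer set is $(Z)$-focused if and only if $\mathit{forced}_D\subseteq D^B$ for all $D\in\Delta$. By the claim, this says that $\mathcal F^*$ reflects $\Delta$.

The last rule of the program is

$$\mathit{goal}\leftarrow\mathit{last}(x)\wedge\mathit{tot}\wedge\varphi^*\wedge\mathit{sec}(\bar y).$$

**Correctness.** Suppose a $(Z)$-focused answer set contains *goal*. Steps 1 and 2 give $\pi$ and $A\in\mathcal K$. Steps 3 and 4 give strategies $\mathcal S$ and $\mathcal F^*$ that satisfy (1). By Step 5, $\mathcal F^*$ reflects $\Delta$. Thus $A$ is a $(k,\Delta)$-retract of $B$.

Conversely, let $A\in\mathcal K$ be such a retract, witnessed by $\mathcal S$, $\mathcal F$ and $\pi$. Identify its domain with $\{1,\dots,m\}$ and put $B_i=\pi^{-1}(i)$. Choose an expansion $C\models\varphi$ of $(A,(D^A)_{D\in\Delta})$. Give $G$ the following values:

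- $\mathit{start}=B_1$, $\mathit{step}=\bigcup_{i<m}B_i\times B_{i+1}$ and $\mathit{stop}=B_m$;
- for $R_0^+$ and $R_0^-$, the preimages of $R^C$ and of its complement;
- for *sec*, the relation obtained from $\mathcal S$ in Step 3.

Give $Q$, and then $Z$, the least fixpoint of its reduct. By Step 3, $Q$ reproduces the values of $G$. The constraints of Steps 1 and 2 hold by construction, and that of Step 4 holds because $\mathcal F$ exists. We thus obtain an answer set that contains *goal*. Since $\mathcal F\subseteq\mathcal F^*$ and $\mathcal F$ reflects $\Delta$, so does $\mathcal F^*$. The answer set is therefore $(Z)$-focused.

If $\Delta=\emptyset$, then $Z$ is empty and can be omitted. ∎

### Proof of Propositions 1 and 3

The grounding of a fixed program has polynomial size. By Lemma 1(b), a focused answer set can be verified in polynomial time. So every definable query is in NP, and it has the stated lifting property by Lemma 2.

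Conversely, every database is a $(k,\Delta)$-retract of itself, through the restrictions of the identity. If $\mathcal K$ lifts along these retracts, the class in Lemma 3 is therefore $\mathcal K$. Proposition 1 is the case $\Delta=\emptyset$. ∎

### Proof of Corollary 1

We first observe:

$$\text{if }A\to_kT,\text{ then }A\text{ is a }k\text{-retract of }A\times T.\tag{2}$$

For $\mathcal S$, take the maps $a\mapsto(a,h(a))$ with $h$ in the given strategy. For $\mathcal F$, take the restrictions of the first projection to at most $k$ elements.

Suppose $\mathcal K$ is preserved under homomorphisms and lifts along $k$-retracts. If $A\in\mathcal K$ and $A\to_kT$, then $A\times T\in\mathcal K$ by (2), and so $T\in\mathcal K$. Conversely, a $k$-retract $A$ of $B$ satisfies $A\to_kB$, so preservation under $\to_k$ implies lifting. Now apply Proposition 1. ∎

### Proof of Proposition 2

Apply Lemma 3 to $\{A^{\neq}\mid A\in\mathcal K\}$ with $\Delta=\emptyset$. It suffices to show that $A\cong B$ whenever $A^{\neq}$ is a $k$-retract of $B^{\neq}$.

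Let $b\in B$, let $f\in\mathcal F$ be defined on $b$, and let $u\in U$ be any element with $\pi(u)=f(b)$. By (E) and (1), some member of $\mathcal F$ sends $b$ and $u$ to the same element. It preserves inequality, so $b=u$. Hence $U=B$ and $\pi$ is a bijection. By (1), the two strategies consist of restrictions of $\pi$ and of $\pi^{-1}$. Both maps are therefore homomorphisms. ∎

### Proof of Corollary 2

Let $\Delta$ consist of equality, and let $A$ be a $(k,\Delta)$-retract of $B$. If $\pi(u)=\pi(u')$, then every $f\in\mathcal F$ defined on $u$ and $u'$ identifies them, so $u=u'$ by reflection. Thus $\mathcal S$ consists of restrictions of $\pi^{-1}$, which is an injective homomorphism from $A$ to $B$. Monotone queries therefore lift along these retracts, and Proposition 3 applies.

For the second statement, fix $k$. Let $A$ be $K_{k+1}$, with a *next*-path through all its vertices from a single source to a single target. Let $T$ be $K_k$, with *next*, *source* and *target* interpreted as full relations. The injective partial maps form a $k$-strategy from $A$ to $T$. By (2), $A$ is a $k$-retract of $A\times T$.

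The database $A$ belongs to CLIQUE. In $A\times T$, every walk from *source* to *target* has $k+1$ vertices, but the *edge* relation is $k$-colourable. So $A\times T$ does not belong to CLIQUE. As $k$ was arbitrary, Proposition 1 gives the result. ∎

### Proof of Proposition 4

*Necessity.* Membership in NP follows as before. Let the program have width $k$. Put $t=1$ if it has no focus, and $t=k+1$ otherwise. Let $B$ arise from $A\in\mathcal K$ by adding a duplicate $a^*$ of an element whose twin class $J$ has at least $t$ members.

For $c\in J$, let $\rho_c:B\to A$ send $a^*$ to $c$, and let $e_c:A\to B$ send $c$ to $a^*$. Both maps fix all other elements, and both are homomorphisms of the completed databases. Let $\mathcal S$ consist of the restrictions of the inclusion, and $\mathcal F$ of the restrictions of all the maps $\rho_c$, to at most $k$ elements. These strategies make $A^c$ a $k$-retract of $B^c$.

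If $t=k+1$, every tuple $\bar b$ of length at most $k$ omits some $c\in J$, and then $e_c(\rho_c(\bar b))=\bar b$. Since $e_c$ preserves Datalog relations, $\mathcal F$ reflects $\Delta_{\mathcal P}$. In both cases Lemma 2 gives $B\in\mathcal K$.

*Sufficiency.* Let $\mathcal K$ be in NP and $t$-duplicable, and choose $k\ge t$. Let $D_s$ be the Datalog relation consisting of the $s$-tuples with two equal entries. Put $\Delta=\{D_2,\dots,D_t\}$, which is empty when $t=1$. Apply Lemma 3 to $\{A^c\mid A\in\mathcal K\}$. It remains to show that $B\in\mathcal K$ whenever $A\in\mathcal K$ and $A^c$ is a $(k,\Delta)$-retract of $B^c$.

The members of $\mathcal F$ preserve each input relation and its complement. We claim:

$$\text{if }f\in\mathcal F,\ u\in U\text{ and }f(b)=\pi(u),\text{ then }b\text{ and }u\text{ are twins in }B.\tag{3}$$

Indeed, take $R\in\sigma$ and two tuples $\bar b[i/b]$ and $\bar b[i/u]$ of its arity. Together they contain at most $k$ elements. By (E) and (1), some member of $\mathcal F$ sends both to the same tuple. Hence both or neither belong to $R^B$.

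For each $b\in B$, choose some $f\in\mathcal F$ defined on $b$ and put $\rho(b)=f(b)$. Then $\rho$ extends $\pi$ and is surjective. By (3), each entry $b$ of a tuple can be replaced by a twin in $\pi^{-1}(\rho(b))$. It follows that

$$\bar b\in R^B\iff\rho(\bar b)\in R^A.\tag{4}$$

So, up to isomorphism, $B$ arises from $A$ by duplicating each element $a$ exactly $|\rho^{-1}(a)|-1$ times.

By (4) and surjectivity, $\rho$ sends twins to twins. Together with (3), this shows that $f(b)$ is a twin of $\rho(b)$ for every $f\in\mathcal F$ defined on $b$.

Let $J$ be a twin class of $A$ of size $s<t$. Suppose $\rho^{-1}(J)$ contained $s+1$ distinct elements, forming a tuple $\bar b$. Every $f\in\mathcal F$ defined on $\bar b$ would send its entries into $J$, so $f(\bar b)\in D_{s+1}^A$. But $\bar b\notin D_{s+1}^B$, contrary to reflection. Hence only classes of size at least $t$ are enlarged, and $B\in\mathcal K$. ∎

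### Proof of Lemma 4

Put $B=A\sqcup H$, and let $\mathcal S$ consist of the restrictions of the inclusion to at most $k$ elements. Fix a $k$-strategy from $H$ to $T$.

For each copy $j$ of $H\times T$, let $\mathcal F_j$ consist of the maps on at most $k$ elements of $B$ that act as follows, for some member $h$ of this strategy: they fix the elements of $A$, and they send $x\in H$ to $(x,h(x))$ in copy $j$. No input tuple meets both $A$ and $H$, so each $\mathcal F_j$ is a $k$-strategy. Hence so is their union $\mathcal F$. Clearly $f(g(a))=a$ whenever the left-hand side is defined.

Let $D\in\Delta$, and suppose that $f(\bar b)\in D^A$ for all $f\in\mathcal F$ defined on $\bar b$. The tuple $\bar b$ has at most $r$ entries, so it misses some copy $j$. Choose $f\in\mathcal F_j$ defined on $\bar b$. Let $e:A\to B$ project copy $j$ onto $H$ and fix the other copies. Then $e$ is a homomorphism and $e(f(\bar b))=\bar b$. Hence $\bar b\in D^B$. ∎

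### Proof of Proposition 5

Statement 1 implies statement 2 trivially.

Suppose a program of width $k$ defines $\mathrm{CSP}(T)$, and let $H\to_kT$. Take $A$ as in Lemma 4 with $r=k$. Since $A\to T$, the program accepts $A$. By Lemma 2 it accepts $A\sqcup H$, so $H\to T$. Thus statement 2 implies statement 3.

Finally, suppose that $H\to_kT$ always implies $H\to T$. Let $A\to T$, and let $A$ be a $k$-retract of $B$. Composing the members of $\mathcal F$ with the homomorphism gives $B\to_kT$, so $B\to T$. Hence $\mathrm{CSP}(T)$ lifts along $k$-retracts, and Proposition 1 gives statement 1. ∎

### Proof of Proposition 6

Put $r=0$ if $\mathcal P_N$ has no focus, and $r=w(N)$ otherwise. Let $H$ have $n$ elements and satisfy $H\to_{w(N)}K_3$. The database $A$ of Lemma 4 is 3-colourable, and $A\sqcup H$ has $(3r+4)n$ elements. If this number is at most $N$, then $\mathcal P_N$ accepts $A$, and by Lemma 2 it accepts $A\sqcup H$. Thus $H$ is 3-colourable.

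Suppose that the programs have no focus and $w(N)=o(N)$. Taking $N=4n$, we find that $k(n)=w(4n)=o(n)$ contradicts the result of Atserias and Dalmau.

In the general case, suppose that $w(N)=o(\sqrt N)$ and take $N=n^2$. Then $k(n)=w(n^2)=o(n)$, and $(3r+4)n\le N$ for all large $n$. For the finitely many remaining $n$, take any $k(n)\ge n$. This gives the same contradiction. ∎
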